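# Optimal Admission Control for Multiclass Queues: EXP-Completeness and the Limits of State Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the decision to accept or reject Poisson arrivals of several classes at a pool of $N$ identical servers with no buffer. If all classes share one exponential service rate, a one-dimensional dynamic program solves this problem. We prove that with class-dependent service rates it is EXP-complete. This holds even when arrival rates are constant, each class has a single price, and all service rates lie in $[1,1+1/N]$. With unary data, approximation to inverse-polynomial accuracy is PSPACE-hard, so there is no fully polynomial approximation scheme unless P = PSPACE. We also address the question of Rigter et al. (2022) of how reward depends on the size of an abstract state space. For service rates within a factor of two, the worst-case number of abstract states needed to earn a $1-\varepsilon$ fraction of the optimum is $\exp(\varepsilon^{-\Theta(1)})$. The lower bound is unconditional and holds for every way of aggregating states.

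## Introduction

Consider a team of fraud analysts who receive more alerts than they can review. Each alert has a *price*, earned by reviewing it, and a *class*, which determines how long the review tends to take. It must be accepted or dismissed on arrival. This is admission control for the multiclass Erlang loss system, which also models telephone trunks, hospital beds and rental fleets.

Because classes finish at different rates, the natural state is the combination of classes in service, and there are exponentially many combinations. Rigter et al. (2022) solve a time-varying version of the problem by value iteration. To make it scale, they merge combinations that represent a similar workload, and they leave open what reward can be guaranteed with a given number of abstract states.

This raises a more basic question: is the large state space really needed? There is reason to think it is not. There is one station, every task uses one server, and tasks in service evolve independently, so a few statistics of their service rates might suffice.

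We show that they do not. Suitable arrival streams make the reward depend on the *total* service rate in a way that we can prescribe. Pairs of tasks then store information which is hidden in this total until one member of the pair finishes. As a result, a single queue can be made to run a computation.

The contributions of this paper are: 1) EXP-completeness of the problem with constant arrival rates, which unconditionally rules out a polynomial-time algorithm; 2) PSPACE-hardness of approximation, with a consequence for compactly represented policies; and 3) lower and upper bounds of the form $\exp(\varepsilon^{-\Theta(1)})$ on the number of abstract states.

## Related Work

For a common service rate, Miller (1969) showed that thresholds on the number of busy servers are optimal. With class-dependent rates, the model is the unit-size case of the stochastic knapsack (Ross and Tsang 1989). Structural results are known for two classes (Altman, Jiménez, and Koole 2001).

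Policies derived from a fluid relaxation are near-optimal when there are many servers, under constant arrival rates (Levi and Radovanović 2010) and time-varying ones (Feng, Niazadeh, and Saberi 2025). Elmachtoub and Shi (2023) give guarantees for static pricing at every capacity. Our upper bound uses the fluid argument when $N$ is large.

The closest hardness result is that of Papadimitriou and Tsitsiklis (1999), who proved EXP-completeness for routing and scheduling in closed queueing *networks*. Computing blocking probabilities in loss networks is #P-complete (Louth, Mitzenmacher, and Kelly 1994). NP-hardness is known for matching with abandonment (Yan and Varma 2026) and for admission with multidimensional demands (Kunkerkar 2026). These reductions encode an instance in a network, a graph or a packing constraint. Our problem has none of these, and to our knowledge it was not known to be NP-hard.

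Li, Walsh, and Littman (2006) and Abel, Hershkowitz, and Littman (2016) give conditions under which an abstraction preserves value. Memory lower bounds are known for load balancing (Gamarnik, Tsitsiklis, and Zubeldia 2018) and partially observed control (Kutay, Eryilmaz, and Shroff 2026).

Two of our tools have earlier uses. Interactive proofs were applied to the hardness of stochastic optimisation by Condon et al. (1997), and to the size of policies by Allender et al. (2002). A polynomially bounded sum constrains local moves in the subset-sum reconfiguration results of Cardinal et al. (2020).

## Problem Formulation

**Problem 1** (Rigter et al. 2022). There are $N$ servers, initially free. Tasks of class $k$ arrive in a Poisson process of bounded rate $\Lambda_k(t)$. Their prices are independent, non-negative, and drawn from a class-dependent distribution with finite mean. The decision-maker sees the class and price, and accepts or rejects the task. A task that finds no free server is lost. An accepted task holds one server for an exponential time of rate $\mu_k$. We write $\mathrm{OPT}(t_H)$ for the largest expected total price of tasks completed by time $t_H$.

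An instance is *simple* if arrival rates are constant, each class has a single price $p_k$, and all data are rational.

**Problem 2** (Stationary problem). Given a simple instance, find the optimal long-run reward $g^*=\lim_{t_H\to\infty}\mathrm{OPT}(t_H)/t_H$.

A *rule* assigns an acceptance probability to each class and price. A policy chooses the rule in force at each time, using the past.

The state $x$ is the multiset of service rates in progress. It has size $|x|$ and sum $S(x)$. We write $x-i$ for the state after task $i$ finishes, and $x+k$ for the state after a task of class $k$ is accepted. For a simple instance and a rule $a$, let

$$
\mathcal H^aV(x)=\sum_{i\in x}\mu_i[V(x-i)-V(x)]+\mathbf 1_{|x|<N}\sum_k\Lambda_ka_k[p_k+V(x+k)-V(x)].
$$

Let $V_t$ be Lipschitz in $t$. By Dynkin's formula, the expected price accepted by time $t_H$ is

$$
V_0(x_0)-\mathbb E V_{t_H}(x_{t_H})+\mathbb E\int_0^{t_H}(\partial_tV_t+\mathcal H^{a_t}V_t)(x_t)\,dt. \tag{1}
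$$

The accepted price exceeds the completed price by at most $N\max_kp_k$. Pointwise bounds on the integrand in Eq. 1 therefore give bounds on reward.

## Complexity of the Optimal Solution

Proofs of all statements follow the references.

**Theorem 1.** *The following hold even for simple instances with all service rates in $[1,1+1/N]$.*

*(a) Deciding whether $g^*$ exceeds a given rational is EXP-complete. The same question for $\mathrm{OPT}(t_H)$ is EXP-hard.*

*(b) Approximating $g^*$ or $\mathrm{OPT}(t_H)$ within a factor $1\pm\varepsilon$ is PSPACE-hard, even if $1/\varepsilon$ and all numerators and denominators are written in unary.*

*(c) Unless PSPACE $\subseteq$ MA, long-run reward $(1-\varepsilon)g^*$ cannot always be attained by a Boolean circuit of size polynomial in the unary input. Here the circuit maps the class counts and the arriving class to a decision.*

The optimality equation at the empty state reads $g^*=\sum_k\Lambda_k(p_k-p^*_{cr}(\emptyset,k))^+$, where $p^*_{cr}$ is the critical price. So even the critical prices of the empty queue are EXP-hard to compute.

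The proof of Theorem 1 has three steps.

### Rewards that Depend on the Total Service Rate

A *weighted system* has $n\ge2$ servers and no prices. Its task *types* have distinct integer weights $u_k\geq 0$. One type, the *blank*, has weight 0. Type $k$ arrives at rate $W\ell_k$ and has service rate $\mu_k=1+\alpha u_k$, where $1/\alpha\ge n\max_ku_k$ is a positive integer. Let $U(x)$ be the total weight of $x$.

There is a non-empty set $A\subseteq\{0,\dots,1/\alpha\}$ of *allowed weights*, and each $w\in A$ has a value $\gamma_w\in[-W,W]$. With $W'=W+2(n+1)W/\alpha$, reward accrues at rate

$$
\rho(x)=\begin{cases}\displaystyle\max_{w\in A}\Big\{\gamma_w-\frac{\alpha W\,(U(x)-w)^2}{n+1+\alpha U(x)}\Big\},&|x|=n,\\[3mm] -W(1+U(x))-W'(n-1-|x|),&|x|<n.\end{cases}
$$

For large $W$, every finished task must be replaced quickly, and the total weight must stay in $A$. The analogue of $\mathcal H^a$ is

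$$
\mathcal L^aV(x)=\rho(x)+\sum_{i\in x}\mu_i[V(x-i)-V(x)]+\mathbf 1_{|x|<n}\,W\sum_k\ell_ka_k[V(x+k)-V(x)].
$$

**Proposition 1** (Emulation). *Given a weighted system, a bound $B_*$ and a tolerance $\zeta>0$, one can compute in polynomial time a number $G>0$ and a simple instance with $N=n+1$ servers and the same service rates. The instance has one work class for each type, and some further classes. For every $V$ with $\|V\|_\infty\le B_*$ and every $g\in[0,1]$, there is a function $\widetilde V$ such that:*

*(a) If $|x|=N$, then $\mathcal H^a\widetilde V(x)=G+g$.*

*(b) If $|x|\le n$, then $\mathcal H^a\widetilde V(x)\le G+\mathcal L^aV(x)+\zeta$ for every rule $a$. Conversely, for each rule $a$ of the weighted system there is a rule $a'$ with $\mathcal H^{a'}\widetilde V(x)\ge G+\mathcal L^aV(x)-\zeta$.*

*(c) Up to a term that does not depend on $V$, $\widetilde V(x)$ equals $V(x)$ if $|x|\le n$, and a fixed convex combination of values of $V$ if $|x|=N$.*

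*If all inputs are ratios of integers bounded by $Q$, then all outputs are ratios of integers bounded by $Q^{O(1)}$, and $\|\widetilde V\|_\infty\le Q^{O(1)}$.*

The idea is to reserve the extra server for a rare and very valuable class. Filling that server blocks the queue for an expected time of $1/S(x)$, where $x$ is the resulting state. Its critical price therefore measures the total service rate, and further rare classes convert this measurement into $\rho$.

### Programs

A *program* of size $r\ge2$ is a directed multigraph with at most $r$ nodes and $r$ arcs. Each node $q$ has a height $h(q)\in\{0,\dots,r\}$, and the start node $q_0$ has height 0. Each arc has a label $+s$ or $-s$, where $s\in\{1,\dots,r\}$ is a *symbol*, and changes the height by $+1$ or $-1$ accordingly.

A *configuration* $c=(q,Z)$ consists of a node and a multiset of $h(q)$ symbols. An arc $+s$ inserts $s$ and is always *enabled*. An arc $-s$ removes $s$ and is enabled if $s\in Z$. There are two kinds of node.

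- At a *choice* node, a player selects an enabled arc. One must exist in every reachable configuration.
- At a *random* node $q$, an enabled arc is selected uniformly. In every reachable configuration, the number of enabled arcs is a given integer $d_q\ge1$.

A *round* starts at $c_0=(q_0,\emptyset)$ and ends on returning to $q_0$. The program has *time bound* $T$ if every round ends within $T$ steps. Each step from a random node costs 1.

Let $J(c)$ be the least expected cost of finishing the round from $c$. For an enabled arc $e$ leading to $c'$, put $J(c,e)=J(c')$, or $J(c,e)=0$ if $e$ ends the round. Then

$$
J(c)=\min_eJ(c,e)\ \ \text{at choice nodes},\qquad J(c)=1+\frac1{d_q}\sum_eJ(c,e)\ \ \text{at random nodes}. \tag{2}
$$

The program is *balanced* if $J(c,e)\le J(c)-\frac12$ for every enabled arc of every reachable random configuration.

**Proposition 2.** *For each language in EXP, a word can be mapped in polynomial time to a balanced program, a time bound $T$ in binary, and a half-integer $\Gamma\in[0,T]$, with the following property. If the word is in the language then $J(c_0)\le\Gamma-\frac16$, and otherwise $J(c_0)\ge\Gamma$. For a language in PSPACE, $T$ is polynomially bounded.*

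### Running a Program in the Queue

**Proposition 3** (Simulation). *Take a balanced program of size $r$ and time bound $T$, and a number $\Gamma\in[0,T]$ with $4\Gamma$ an integer. Let $\theta=1/(72T)$. In time $\mathrm{poly}(r,\log T)$ one can compute numbers $G,\Delta>0$ and a simple instance, with $N=2r+3$ and service rates in $[1,1+1/N]$, such that for every $t_H$:*

*(a) If $J(c_0)\ge\Gamma$, every policy, from every initial state, accepts an expected price of at most $(G+\theta/4)t_H+\Delta$.*

*(b) If $J(c_0)\le\Gamma-\frac16$, then $\mathrm{OPT}(t_H)\ge(G+3\theta/4)t_H-\Delta$.*

*All numbers produced are ratios of integers bounded by $\mathrm{poly}(r,T)$.*

In the construction, two tasks record a position in the program, which advances as they are replaced in turn. A symbol $s$ is stored as two tasks of weights $4r+s$ and $4r-s$. Their sum does not depend on $s$, so $O(r)$ allowed weights cover all memory contents. Waiting is made expensive at the nodes, so that it does not pay to step backwards or to wait for a better random outcome. The reward $\Gamma$ is paid only when the memory has weight zero, which certifies that it is empty.

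## Approximation via State Abstraction

We say that a policy *has $M$ abstract states* if there are measurable schedules of rules $a^1_t,\dots,a^M_t$, fixed in advance, such that the rule in force at time $t$ is always one of them. The selection may depend on the whole past.

This definition covers every policy that sees the queue through an aggregation function with $M$ values, including both methods of Rigter et al. (2022). It also covers time-dependent aggregation and controllers with $M$ memory states.

**Theorem 2.** *There is a constant $c_*>0$ such that, for every sufficiently small $\varepsilon$, some simple instance with service rates in $[1,1+1/N]$ has the following property. For all $t_H\ge\mathrm{poly}(1/\varepsilon)$, every policy with at most $\exp(\varepsilon^{-c_*})$ abstract states earns less than $(1-\varepsilon)\mathrm{OPT}(t_H)$.*

This has the right form, up to the value of the exponent.

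**Proposition 4.** *Let $0<\varepsilon<\frac12$, and take any instance of Problem 1 with $\max_k\mu_k/\min_k\mu_k\le\kappa$. There is a time-independent aggregation with*

$$M\le\exp\big(O(\varepsilon^{-2}\log(1/\varepsilon)\log(\kappa/\varepsilon))\big)$$

*abstract states, and a policy based on it that earns at least $(1-\varepsilon)\mathrm{OPT}(t_H)$.*

The bound does not depend on the number of servers, the number of classes, the arrival rates or the horizon. For fixed $\kappa>1$, the worst-case relative loss with $M$ abstract states is therefore $(\log M)^{-\Theta(1)}$.

**Remark.** Rigter et al. assume that prices have densities. Theorem 2 and the hardness of computing values in Theorem 1 persist if each $p_k$ is replaced by a uniform price on $[p_k,p_k+\delta]$. This raises $\mathcal H^a$ by between 0 and $\delta\sum_k\Lambda_k$. For $\delta\le\theta/(10N\sum_k\Lambda_k)$, the slack in the proofs absorbs the change.

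## Conclusion

Admission control at one Erlang loss station is as hard as control of a closed queueing network, and small differences between service rates are enough to make it so. State abstraction can reach any fixed accuracy with a size that is independent of the number of servers and classes, but that size must grow exponentially in a power of $1/\varepsilon$.

The exponent $c_*$ obtained here is small, and its optimal value remains open. The hard instances have many classes and widely spread arrival rates and prices, so they do not conflict with the good performance observed on problems with three or four classes.

---

## Proof of Proposition 1

Let $C=W/\alpha$, $G_0=W'(n-1)+W$ and $\xi_w=n+1+\alpha w$. For $|x|=n$, let $\xi=n+1+\alpha U(x)=S(x)+1$. Both $\xi_w$ and $\xi$ lie in $[n+1,n+2]$. Define

$$f(v)=\min_{w\in A}\big\{C(3n+3-2\xi_w)-\gamma_w+C\xi_w^2v\big\}.$$

At $|x|=n$ we have $\alpha W(U(x)-w)^2/\xi=C(\xi-2\xi_w+\xi_w^2/\xi)$ and $WU(x)=C(\xi-n-1)$. Substituting into the definition of $\rho$ gives, for all $|x|\le n$,

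$$W'|x|-WU(x)-\mathbf 1_{|x|=n}f(1/\xi)=G_0+\rho(x). \tag{3}$$

Each line in $f$ has positive slope and intercept at least $C(n-1)-W\ge0$. Restrict $f$ to $[\frac1{n+2},\frac1{n+1}]$, join it linearly to the origin, and continue it as a constant to the right. The result is concave, non-decreasing and piecewise linear. On that interval we can therefore write

$$f(v)=\sum_j\beta_j\min(\tau_j,v),$$

where the $\tau_j$ are the breakpoints, at most $|A|+1$ in number, and the $\beta_j>0$ are the drops in slope.

For an integer $P$ chosen below, the instance has the following classes.

| Class | Service rate | Arrival rate | Price |
|---|---|---|---|
| work class $k$ | $\mu_k$ | $W\ell_k$ | $p_k=(W'-Wu_k)/\mu_k$ |
| probe $j$ | $1$ | $\beta_j/P$ | $W'+P\tau_j$ |
| guard | $1$ | $P^{-2}$ | $W'+P^3$ |

All prices are positive. Once accepted, probes and guards count as blanks, whose work price is $W'$. Let $p(x)$ be the sum of the work prices of the types in $x$, and let $G=P+\sum_j\beta_j\tau_j+G_0$.

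Put $\widetilde V(x)=V(x)-p(x)$ for $|x|\le n$. For $|x|=N$, put

$$\widetilde V(x)=R(x)-\frac P{S(x)}-p(x),\qquad R(x)=\frac{\sum_{i\in x}\mu_iV(x-i)+W'N-WU(x)+P-G-g}{S(x)}.$$

Since $\sum_{i\in x}\mu_ip_i=W'|x|-WU(x)$, parts (a) and (c) follow by substitution.

The difference $P-G$ does not depend on $P$. So $|V|$ and $|R|$ are bounded by an integer $B'=Q^{O(1)}$ that does not depend on $P$. Choose

$$P\ge\max\Big\{2B'(n+3),\ \big(2B'\textstyle\sum_j\beta_j+2B'+1\big)/\zeta\Big\}.$$

For $|x|\le n$, the terms of $\mathcal H^a\widetilde V(x)$ are as follows.

- Departures contribute $\sum_i\mu_i[V(x-i)-V(x)]+W'|x|-WU(x)$.
- If $|x|<n$, work classes contribute exactly the arrival term of $\mathcal L^aV(x)$. If $|x|=n$, their surplus is at most $2B'-P/(n+3)\le0$, and rejecting them contributes 0.
- Accepting probe $j$ contributes $\beta_j(\tau_j-\mathbf 1_{|x|=n}/\xi)$, with error at most $2B'\beta_j/P$.
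- Accepting the guard contributes $P$, with error at most $(2B'+1)/P$.

Now $(\tau_j-1/\xi)^+=\tau_j-\min(\tau_j,1/\xi)$. So the best decisions for the probes and the guard contribute $P+\sum_j\beta_j\tau_j-\mathbf 1_{|x|=n}f(1/\xi)$, with error at most $\zeta$. Together with Eq. 3, this proves (b).

Each slope and breakpoint comes from a bounded number of arithmetic operations on the inputs. The same holds for $\sum_j\beta_j=(n+2)f(\frac1{n+2})$ and $\sum_j\beta_j\tau_j=f(\frac1{n+1})$. The size bounds follow. $\square$

## Proof of Proposition 2

We use two published results.

- Every language in PSPACE has a public-coin interactive proof with a polynomial-time verifier (Shamir 1992).
- Every language in EXP has a public-coin interactive proof whose verifier uses polynomial space and exponential time (Fortnow and Lund 1993).

In both cases, the best prover is accepted with probability $p_{\rm acc}\ge\frac23$ on words in the language, and $p_{\rm acc}\le\frac13$ on other words.

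Since the coins are public, we may view the verifier as a clocked one-tape machine on polynomially many cells. It has coin states, and choice states in which the player supplies the prover's next bit. Let $T_0$ bound the number of tosses. By adding a counter and dummy tosses, we make the machine toss exactly $T_0$ coins if it accepts and $T_0+1$ if it rejects.

The symbols of the program are pairs (cell, letter). Its nodes are as follows.

- A chain of choice nodes, starting at $q_0$, inserts the initial tape.
- Each non-halting machine state and head position has a choice node, with one arc for removing each possible letter of the scanned cell. Exactly one of these arcs is enabled.
- Each such arc leads to a node that also records the letter read. This node has one arc per machine transition, which inserts the new letter. It is random, with $d_q=2$, for a coin state, and is a choice node otherwise.
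- Halting leads to a chain of choice nodes that erases the cells in order and returns to $q_0$.

Each node determines the number of stored symbols, so heights are well defined. The program has polynomial size. Its time bound $T\ge T_0+1$ is polynomial in the verifier's running time and the input length.

We have $J(c_0)=T_0+1-p_{\rm acc}$, so $\Gamma=T_0+\frac12$ gives the required gap. Every round costs $T_0$ or $T_0+1$. The two values $J(c,e)$ at a reachable random configuration therefore differ by at most 1, and Eq. 2 shows that the program is balanced. $\square$

## Proof of Proposition 3

We construct a weighted system and apply Proposition 1. Set

$$n=2r+2,\quad b=6rn,\quad B=T+1,\quad \zeta=\frac{\theta}{10n},$$

$$L=\frac{2b^3}\zeta,\quad H=\frac{rLB}\theta,\quad H'=H+rLB.$$

Note that $H'$ is a multiple of $b^3$.

### Types and Allowed Weights

Replace each arc $e$ from $q$ to $q'$ by an undirected path $q,e_1,e_2,e_3,q'$. We call $e_1$ an *exit* of $q$ and $e_3$ an *entrance* of $q'$. The resulting graph is bipartite. Its *left* vertices are the nodes and the vertices $e_2$, and its *right* vertices are the exits and entrances. On each side, give the vertices distinct integer codes in $(2r,4r]$.

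The types are as follows.

- The *memory types* are the blank and, for each symbol $s$, types $s'$ and $s''$ of weights $4r+s$ and $4r-s$.
- Each left vertex is a type whose weight is $b$ times its code, plus $H'$ if it is a node.
- Each right vertex is a type whose weight is $b^2$ times its code.

Give each vertex a *level*. A node has level $\sigma(q)=8r\,h(q)$. For an arc $e$ from $q$ to $q'$ with label $\pm s$, let

$$\sigma(e_1)=\sigma(q),\qquad\sigma(e_2)=\sigma(q)\pm(4r+s),\qquad\sigma(e_3)=\sigma(q').$$

For each edge $\{v,v'\}$, allow the weights $u_v+u_{v'}+\sigma(v)$ and $u_v+u_{v'}+\sigma(v')$.

Call a state of size $n$ *valid* if its weight is allowed, and *invalid* otherwise. The base-$b$ digits of $U(x)\bmod b^3$ are the memory weight, the sum of the left codes, and the sum of the right codes. No carries occur, because each is at most $5rn<b$. A sum of codes lies in $(2r,4r]$ only if it has exactly one term. Hence a state of size $n$ is valid if and only if:

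- it contains exactly two vertices $v,v'$;
- these vertices are adjacent; and
- its memory weight is $\sigma(v)$ or $\sigma(v')$.

Let $\gamma=\Gamma$ on edges joining $q_0$ to one of its entrances, and call the valid states on these edges *home states*. Let $\gamma=-\frac12$ on edges joining a random node to one of its exits. Let $\gamma=0$ on all other edges.

Set $\ell_k=L$ for entrances, $\ell_k=4H/d_q$ for exits of a random node $q$, and $\ell_k=2H'/\zeta$ for all other types. Every $\ell_k$ is at least $L$. Finally, set

$$\alpha=\frac{\zeta}{nB\max_ku_k},\qquad B_1=\frac{5n^2}\alpha,\qquad W=5nBB_1,\qquad B_*=(n+1)WB_1.$$

All parameters are ratios of integers bounded by $\mathrm{poly}(r,T)$, and all service rates lie in $[1,1+1/N]$. We use three consequences of these choices.

**(F1)** $S(x)\le2n$ and $\sum_{i\in x}(\mu_i-1)\le\zeta/B$. If the values involved lie in $[-B,0]$, replacing all service rates by 1 changes $\mathcal L^aV(x)$ by at most $\zeta$.

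**(F2)** $\rho=\gamma$ on valid states and $\rho\le-2nB$ on invalid states. This holds because $\alpha W/(n+2)\ge(2n+1)B$.

**(F3)** $|\rho|\le3n^2W/\alpha\le W(B_1-1)$ everywhere.

### Corridors and Gates

Let $c=(q,Z)$ be reachable. Its *gate* $y_c$ is the state of size $n-1$ that consists of $q$, a pair $s',s''$ for each $s\in Z$, and blanks.

Let $e$ be an arc from $q$ to $q'$ with label $+s$. The *corridor* of $(c,e)$ starts at $x_1=y_c+e_1$ and continues by single replacements:

$$x_1\xrightarrow{\,q\to e_2\,}x_2\xrightarrow{\,\text{blank}\to s'\,}x_3\xrightarrow{\,e_1\to e_3\,}x_4\xrightarrow{\,\text{blank}\to s''\,}x_5\xrightarrow{\,e_2\to q'\,}x_6 .$$

For label $-s$, the two memory replacements are $s'\to\text{blank}$ and $s''\to\text{blank}$. If $e$ is not enabled, the corridor stops at $x_2$. Corridor states are valid, and different corridors are disjoint.

A *vacancy* of a state is obtained by removing one task. A *completion* of a vacancy is a valid state obtained by adding one task.

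**Lemma 1.** *The gates among the vacancies of a corridor are $x_1-e_1=y_c$ and $x_6-e_3=y_{c'}$, where $c'$ is the next configuration. Any other vacancy of $x_j$ can be completed only to $x_j$ or to a neighbour of $x_j$ in the corridor. A gate can be completed only by an exit or an entrance of its node. Every home state has $y_{c_0}$ as a vacancy.*

*Proof.* A completion must replace a memory type by a memory type, or a vertex by a vertex of the same side. The claims about gates follow.

If a memory replacement changes the state, it moves the memory weight between the two levels of the current edge. These differ by $4r\pm s\ge3r$, whereas two non-blank memory weights differ by at most $2r$. So the replacement is the one shown in the corridor, or its inverse.

Suppose a vertex is removed and the vacancy is not a gate. The remaining vertex is $e_1$, $e_2$ or $e_3$, so the new edge lies on the path of $e$. The memory weight is one of the three distinct levels $\sigma(e_i)$. On this path, the level $\sigma(e_i)$ is allowed only on the two edges that contain $e_i$. Again the replacement is one shown in the corridor, or its inverse.

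A home state has memory weight 0, so its memory is blank. Removing its entrance gives $y_{c_0}$. $\square$

### Upper Bound on the Reward

Define $V^+$ by $V^+(y_c)=-J(c)$ on gates, and by the following table on the corridor of $(c,e)$.

| Case | $V^+(x_1)$ | $V^+(x_j)$ for $j\ge2$ |
|---|---|---|
| choice node | $-J(c)$ | $-J(c)$ |
| random node, $e$ enabled | $-\frac12\big(J(c)+J(c,e)+\frac12\big)$ | $-J(c,e)$ |
| random node, $e$ not enabled | $-J(c)-\frac12$ | $-J(c)-\frac12$ |

On every other vacancy of a corridor state, let $V^+$ be the maximum over its completions. Let $V^+=-B$ on invalid states and $V^+=0$ on all remaining states.

Then $-B\le V^+\le0$, and $V^+=0$ on home states. Balance gives $V^+(x_2)\ge V^+(x_1)$. In all three cases of the table,

$$\rho(x_1)+[V^+(x_2)-V^+(x_1)]+[V^+(y_c)-V^+(x_1)]=0. \tag{4}$$

For an enabled arc at a random node, $V^+(x_1)-V^+(y_c)=\frac12(J(c)-J(c,e)-\frac12)$. This is non-negative by balance. By Eq. 2,

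$$\frac{4H}{d_q}\sum_{e\text{ enabled}}[V^+(y_c+e_1)-V^+(y_c)]=H. \tag{5}$$

Suppose that $J(c_0)\ge\Gamma$. We show that $\mathcal L^aV^+\le\zeta$ for every state and rule.

1. *Invalid states.* Departures contribute at most $2nB$, and $\rho\le-2nB$.

2. *Home states.* No transition raises $V^+$, and one departure, of rate at least 1, leads to $y_{c_0}$. So $\mathcal L^aV^+\le\Gamma-J(c_0)\le0$.

3. *Other corridor states.* At $x_1$, Lemma 1, Eq. 4 and (F1) give the bound $\zeta$. At $x_j$ with $j\ge2$, we have $\rho=0$ and no departure raises $V^+$. At $x_6$ in the corridor of a choice node, this uses $J(c)\le J(c,e)$.

4. *Vacancies of corridor states that are not gates.* No arrival raises $V^+$. Departures contribute at most $2nB\le W$, and $\rho\le-W$.

5. *Gates.* Here $\rho\le-W(1+H+rLB)$. Departures contribute at most $W$, and the node's entrances at most $WrLB$. Arrivals leading to invalid states contribute at most 0. Hence
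$$\mathcal L^aV^+(y_c)\le-WH+(\text{contribution of the node's exits}). \tag{6}$$
The exits contribute 0 at a choice node. At a random node, exits of arcs that are not enabled lower $V^+$, so by Eq. 5 the exits contribute at most $WH$.

6. *All remaining states.* Here $\rho\le0$, and $V^+$ takes its maximum value.

Apply Proposition 1 with $g=0$. It gives $\mathcal H^a\widetilde V^+\le G+2\zeta\le G+\theta/4$ everywhere. Let $\Delta$ be an integer that exceeds twice the bound on $\|\widetilde V\|_\infty$ in Proposition 1, plus $N$ times the largest price. Eq. 1 proves (a).

### Lower Bound on the Reward

Suppose that $J(c_0)\le\Gamma-\frac16$. Select one optimal arc at each reachable choice configuration, and all enabled arcs at each reachable random configuration. Call the states in their corridors *route states*. Let $D(c)\in[1,T]$ be the largest possible number of steps from $c$ to the end of the round. Define

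$$V^-(y_c)=V^+(y_c)-12\theta D(c),\qquad V^-(x_j)=V^+(x_j)-12\theta D(c)+(2j-1)\theta,$$

where $x_j$ is in a selected corridor of $c$. On every other vacancy of a route state, let $V^-$ be the maximum over its completions, minus $\zeta$. All these values lie in $[-B,0]$.

If $|x|\le n-2$ and $x$ is contained in a route state, let $V^-(x)=-B_1(n-|x|)$. If $x$ is not contained in any route state, let $V^-(x)=-WB_1(|x|+1)$. Then $\|V^-\|_\infty\le B_*$.

We show that each state has a rule with $\mathcal L^aV^-\ge\theta-(n+1)\zeta$.

**Route states.** First take all service rates to be 1 and omit the terms $-\zeta$. By (F1), this changes the result by at most $(n+1)\zeta$. A departure that does not lead to a gate now contributes at least 0. For $j\le5$, one such departure contributes at least $V^-(x_{j+1})-V^-(x_j)$. The totals are as follows.

- At $x_1$, Eq. 4 gives at least $2\theta-\theta=\theta$.
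- At $x_2,\dots,x_5$, we get at least $2\theta$.
- At $x_6$, if the round continues, then $V^+(y_{c'})=V^+(x_6)$ and $D(c')\le D(c)-1$. We get at least $12\theta-11\theta=\theta$.
- At $x_6$, if the round ends, we get at least $\Gamma-J(c_0)-12\theta T+\theta\ge\theta$.

**Vacancies $y$ of route states.** In each case below, the stated rule makes the arrival term at least $W(2+U(y))$.

- If $y$ contains no node, then $U(y)<b^3$. Accepting only the best completion gives at least $WL\zeta=2Wb^3$.
- If $y$ contains a node, then $U(y)<H'+b^3$. If it is not a gate, the missing task has a memory type. Accepting only the best completion gives $2WH'$.
- At the gate of a choice node, accepting only the selected exit gives $2WH'\theta/\zeta\ge2WH'$.
- At the gate of a random node, accept exactly the exits of enabled arcs. By Eq. 5 this gives $W(H+4\theta H)=W(H'+3rLB)$.

Since $\rho(y)=-W(1+U(y))$ and departures contribute at least $-4nB_1$, we obtain $\mathcal L^aV^-(y)\ge W-4nB_1\ge1$.

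**Smaller states contained in a route state.** Accept only one type that is missing from that route state. It arrives at rate at least $W$ and raises $V^-$ by at least $B_1$. By (F3), $\mathcal L^aV^-\ge W-2nB_1\ge1$.

**All other states.** These are non-empty. Reject every arrival. Each departure raises $V^-$ by at least $WB_1$, so (F3) gives $\mathcal L^aV^-\ge W$.

Apply Proposition 1 with $g=3\theta/4$. Since $(n+2)\zeta\le\theta/4$, every state has a rule with $\mathcal H^a\widetilde V^-\ge G+3\theta/4$. Eq. 1 proves (b). $\square$

## Proof of Theorem 1

Combine Propositions 2 and 3, and let $t_H=8\Delta/\theta$.

- For a word in the language, $g^*\ge G+3\theta/4$ and $\mathrm{OPT}(t_H)\ge(G+5\theta/8)t_H$.
- For any other word, $g^*\le G+\theta/4$ and $\mathrm{OPT}(t_H)\le(G+3\theta/8)t_H$.

**(a)** For a language in EXP, all numbers have polynomially many bits. This proves both hardness claims. After uniformisation, Problem 2 is a finite Markov decision process in which the empty state is reachable under every policy. So $g^*$ is the value of a linear program of exponential size (Puterman 1994, Chapter 8), and the problem is in EXP.

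**(b)** For a language in PSPACE, all numerators and denominators are polynomially bounded. Relative accuracy $\varepsilon=\theta/(20\lceil G+1\rceil)$ separates the two cases, and $1/\varepsilon$ is polynomially bounded.

**(c)** Suppose that small circuits always exist, and take the instance and $\varepsilon$ from (b). For a word in the language, some small circuit has long-run reward at least $G+5\theta/8$. Averaging over its stationary distribution shows that, from some initial state, it accepts an expected price of at least $(G+5\theta/8)t_H$ by time $t_H$. For any other word, Proposition 3(a) bounds this quantity by $(G+3\theta/8)t_H$, for every circuit and initial state.

Merlin sends a circuit and an initial state. Arthur estimates the accepted price by simulating the uniformised chain. The number of events is Poisson with polynomial mean, and prices are polynomially bounded, so polynomially many runs separate the two cases with high probability. Hence PSPACE $\subseteq$ MA. $\square$

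## Proof of Theorem 2

Let $m\ge2$. Consider a program with symbols $(i,0)$ and $(i,1)$ for $1\le i\le m$, and three stages.

1. A chain of $m$ random nodes inserts $(i,z_i)$ for $i=1,\dots,m$, where $z$ is uniform on $\{0,1\}^m$.
2. A random *query* node has one arc for removing each of the $2m$ symbols. Exactly $m$ of these arcs are enabled.
3. A chain of $m-1$ choice nodes, each with all $2m$ removal arcs, empties the memory and returns to $q_0$.

This program is balanced, with $r=O(m^2)$, $T=2m$ and $J(c_0)=m+1$. Apply Proposition 3 with $\Gamma=m+\frac54$. By part (b),

$$\mathrm{OPT}(t_H)\ge(G+3\theta/4)t_H-\Delta. \tag{7}$$

Now fix a policy with $M\le e^{m/16}$ abstract states. We show that it obeys the upper bound of part (a), because few memory contents are well served by any one rule at the query.

### Few Strings Match a Rule

For a rule $a$, let $a_{i,0}$ and $a_{i,1}$ be its acceptance probabilities for the work classes of the query exits that remove $(i,0)$ and $(i,1)$. Say that $z$ *matches* $a$ if

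$$\sum_{i=1}^m(a_{i,z_i}-a_{i,1-z_i})>m/2.$$

For uniform $z$, the summands are independent, have mean zero, and lie in $[-1,1]$. By Hoeffding's inequality, at most a fraction $e^{-m/8}$ of strings match $a$.

Let $Y_t$ be the set of strings that match one of $a^1_t,\dots,a^M_t$. It has density at most $e^{-m/16}$. The policy could wait until its string enters $Y_t$. To account for this, define

$$F_t(z)=\min\Big\{\frac12,\ WH\int_t^{t_H}e^{-\zeta(t'-t)}\,\mathbf 1_{z\in Y_{t'}}\,dt'\Big\}.$$

This function is Lipschitz in $t$. For almost every $t$,

$$\partial_tF_t(z)\le\zeta-WH\cdot\mathbf 1\{z\in Y_t,\ F_t(z)<\tfrac12\}. \tag{8}$$

The average of $F_t$ over $z$ is at most $WHe^{-m/16}/\zeta$. Since $WH/\zeta=\mathrm{poly}(m)$, this is at most $\frac14$ for large $m$.

### A Time-Dependent Upper Bound

At the query configuration with memory $z$, put $J_t=\frac32-F_t(z)$. At all other configurations, define $J_t$ by Eq. 2. Then $J_t\le T$ and $J_t(c_0)\ge m+\frac32-\frac14=\Gamma$. Balance holds for $J_t$: at the query $J_t\ge1$ and all successors have value 0, and at the earlier nodes the two successors differ by at most $\frac12$.

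Define $V_t$ as $V^+$ was defined, with $J_t$ in place of $J$. Each $V_t(x)$ is a constant plus a combination of the $F_t(z)$, with fixed non-negative coefficients that sum to at most 1. So $\partial_tV_t\le\zeta$ everywhere.

The proof that $\mathcal L^aV^+\le\zeta$ used the recursion at a random configuration only at that configuration's gate. Therefore $\mathcal L^aV_t\le\zeta$ except possibly at the query gates.

At the query gate with memory $z$, we have $V_t=F_t(z)-\frac32$. Adding an exit changes $V_t$ by $\frac12(1-F_t(z))$ if its arc is enabled, and by $-\frac12$ otherwise. Eq. 6 gives

$$\mathcal L^aV_t\le-WH+\frac{2WH}m\sum_{i=1}^m\big[(1-F_t(z))\,a_{i,z_i}-a_{i,1-z_i}\big].$$

Let $a$ be one of the policy's rules at time $t$. The right-hand side is at most 0 if $z\notin Y_t$ or $F_t(z)=\frac12$. Otherwise it is at most $WH$, and Eq. 8 cancels this excess.

Thus $\partial_tV_t+\mathcal L^aV_t\le2\zeta$ at every state, for every rule that the policy may use. Proposition 1 with $g=0$ gives

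$$\partial_t\widetilde V_t+\mathcal H^a\widetilde V_t\le G+3\zeta\le G+\theta/4.$$

By Eq. 1, the policy earns at most $(G+\theta/4)t_H+\Delta$.

For $t_H\ge8\Delta/\theta$, comparison with Eq. 7 shows a relative loss of at least $\theta/(4(G+1))$. For large $m$ this exceeds $m^{-c_1}$, where $c_1$ is an absolute constant. Given a small $\varepsilon$, take $m=\lfloor\varepsilon^{-1/c_1}\rfloor$. The theorem follows with $c_*=1/(2c_1)$. $\square$

## Proof of Proposition 4

Credit a task of class $k$ and price $p$, accepted at time $t$, with $p(1-e^{-\mu_k(t_H-t)})$. This leaves the expected reward unchanged. Eq. 1 holds for these credits, with the arrival term of $\mathcal H^a$ averaged over the price.

**Case where $N\ge8\varepsilon^{-2}\ln(2/\varepsilon)$.** One abstract state suffices, by the usual fluid argument. Let $a^*_t(k,p)$ be the unconditional probability that an optimal policy would admit a task $(k,p)$ arriving at time $t$. Use the rule $(1-\varepsilon/2)a^*_t$.

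With infinitely many servers, the occupancy under this rule would be Poisson. Its mean would be $1-\varepsilon/2$ times the mean occupancy under the optimal policy, and hence at most $(1-\varepsilon/2)N$. This occupancy dominates the true one. By the Chernoff bound, an arrival finds the queue full with probability at most $e^{-N\varepsilon^2/8}\le\varepsilon/2$. The reward is at least $(1-\varepsilon/2)^2\,\mathrm{OPT}(t_H)$.

**Case where $N<8\varepsilon^{-2}\ln(2/\varepsilon)$.** Rescale time so that $\min_k\mu_k=1$, and let $\delta=\varepsilon/N^2$. Round each rate $\mu_k$ up to $\bar\mu_k\in1+\delta\mathbb Z$. Aggregate states by their multiset of rounded rates. This gives at most $(\kappa/\delta+2)^N$ abstract states, which is within the stated bound.

Let $V_t$ be the optimal value function of the system with rounded rates and the original credits. It depends only on the abstract state, and so do its optimal threshold rules. Put $v(t)=V_t(\emptyset)$, with $v(t)=0$ for $t\ge t_H$. The function $v$ is non-increasing.

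Let $\tau$ be the maximum of $N$ independent exponential variables of rate 1, so $\mathbb E\tau\le N$. A decision-maker with one task fewer can simulate the missing task, and any decision-maker can reject until the queue is empty. Hence

$$0\le V_t(x-i)-V_t(x)\le v(t)-\mathbb E\,v(t+\tau).$$

In the rounded system, $\partial_tV_t+\mathcal H^aV_t\le0$, with equality for the optimal rule. Passing to the true rates subtracts $\sum_{i\in x}(\bar\mu_i-\mu_i)[V_t(x-i)-V_t(x)]$, which is non-negative. So Eq. 1 gives $\mathrm{OPT}(t_H)\le v(0)$. It also shows that the rounded system's optimal rules, used in the true system, earn at least

$$v(0)-\delta N\,\mathbb E\int_0^{t_H}[v(t)-v(t+\tau)]\,dt\ \ge\ v(0)\,(1-\delta N\,\mathbb E\tau)\ \ge\ (1-\varepsilon)\,\mathrm{OPT}(t_H).\qquad\square$$
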